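# Multi-Type Random Utility Models with Gamma Noise: An Integer-Shape Barrier to Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Azari Soufiani, Diao, Lai and Parkes (2013) state that a random utility model with finitely many latent types is identifiable from rankings, for a class of noise laws that includes the exponential. They conjecture that this extends to Gamma noise. We show that the answer depends on whether the shape $\alpha$ is an integer. Assume their rank condition and pairwise distinct intrinsic utilities. If $\alpha$ is not an integer, any nonempty open set of agent characteristics identifies the model, whatever the number of types. If $\alpha$ is an integer, identifiability fails on every bounded set once alternatives have two characteristics, and on the whole space once they have three. In particular, the exponential case of their theorem is false. For integer $\alpha$, three alternatives with two characteristics, agents in a bounded neighborhood of the origin, and almost all intrinsic utilities, the largest identifiable number of types is exactly $4\alpha-1$.

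## 1 Introduction

In a generalized random utility model (GRUM) with multiple types, an agent ranks alternatives by adding an intrinsic utility, an interaction between her characteristics and those of the alternative, and noise. The interaction matrix depends on her unobserved type. Estimated types can be read as segments of a population only if the rankings determine them.

Azari Soufiani et al. [2] introduced this model. Their Theorem 2 asserts that it is identifiable, for any number of types, when agent characteristics fill a box and the noise is "nice". Their two examples of nice noise are the normal and the exponential. In Section 1.2 of their supplement they conjecture that the Gamma family can be added.

We determine how far the theorem extends through this family. For small numbers of types and for large ones, the behavior is governed by an arithmetic property of the shape parameter.

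### 1.1 Our Contributions

Suppose that the $M$ alternatives have $L$ characteristics, satisfy the rank condition of [2], and have distinct intrinsic utilities.

For every non-integer shape we prove the conjecture. No bound on the number of types is needed, and the types need not be generic.

For every integer shape and $L\ge2$ we disprove it. When $L\ge3$, we construct two populations with no type in common that have the same ranking distribution at every value of the agent characteristics.

We also locate the point of failure for integer shape $\alpha$. When $L=M-1\ge2$, two populations with $4\alpha$ types each can agree on any given bounded set of agents. If that set is a neighborhood of the origin, $4\alpha$ is optimal for $M=3$ and almost all intrinsic utilities. For exponential noise it is optimal for every $M\ge3$: three types are identifiable and four are not.

### 1.2 Related work

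The closest work is [2]. Without characteristics, Zhao, Villamil and Xia [13] show that mixtures of $k$ random utility models with symmetric noise are not identifiable on $2k-1$ alternatives, and they prove generic identifiability on $\max\{4k-2,6\}$ alternatives. Zhao, Liu and Xia [12] derive identifiability of Plackett–Luce mixtures with features from that of the mixture without features. Li, Zhang and Bing [9] identify finite mixtures of binary logistic regressions. Fox, Kim, Ryan and Bajari [3] identify the random coefficients logit model by varying product characteristics. In our setting the alternatives are fixed and the number of types is unrestricted.

Our counterexamples adapt the switching components of discrete tomography. Reconstruction of discrete measures from projections goes back to Rényi [10] and Heppes [6], and we use the polynomial description of switching components of Hajdu and Tijdeman [5]. Le, Bariletto, Rinaldo and Ho [8] use operators that annihilate a kernel to obtain non-identifiability of infinite mixtures.

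Our positive result starts from Teicher's idea [11] of ordering components by growth rate. Growth rates alone do not separate our types, so we also change integration contours repeatedly. These changes are elementary versions of the connection formulas for hypergeometric integrals [1].

## 2 Model

There are $M\ge2$ alternatives, whose characteristics $z_1,\dots,z_M$ are the columns of a known $L\times M$ matrix $Z$. We always assume the **rank condition** of [2]: the vectors $z_m-z_M$ span $\mathbb R^L$.

An agent with characteristics $x\in\mathbb R^K$ (a row vector) and type $W\in\mathbb R^{K\times L}$ has utilities
$$u_m=\theta_m+\epsilon_m,\qquad \theta=\delta+xWZ .$$
The $\epsilon_m$ are independent, with density and cdf
$$f(y)=\frac{y^{\alpha-1}e^{-y}}{\Gamma(\alpha)},\qquad F(y)=\int_0^y f\qquad (y>0).$$
The shape $\alpha>0$ is known, and $\alpha=1$ is exponential noise.

Let $p_\pi(\theta)$ be the probability of the ranking $\pi$, and let $P_m(\theta)$ be the probability that $m$ is ranked first. Let $H$ be the cdf of $\epsilon_2-\epsilon_1$, so that $i$ is preferred to $j$ with probability $H(\theta_i-\theta_j)$. The function $H$ is strictly increasing, and $H(-y)=1-H(y)$.

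A **model** is a pair $(\delta,\mu)$. Here $\mu=\sum_{s=1}^S\gamma_s[W^s]$ is a probability measure with $S$ distinct atoms, and $[W]$ denotes a unit mass at $W$. The model gives
$$\Pr(\pi\mid x)=\sum_{s=1}^S\gamma_s\,p_\pi(\delta+xW^sZ).$$
Two models are **equivalent on** $\mathcal X\subseteq\mathbb R^K$ if these probabilities agree for all $\pi$ and all $x\in\mathcal X$. They **coincide** if $\mu=\mu'$ and $\delta-\delta'$ is a constant vector. We call $\delta$ **untied** if its entries are pairwise distinct.

## 3 Identifiability and Non-identifiability

We state the results here and give the proofs in the appendix.

### 3.1 Identifiability for Non-integer Shape

**Theorem 1.** *Suppose that $\alpha$ is not an integer, $\delta$ is untied, and $\mathcal X$ is nonempty and open. Then every model equivalent to $(\delta,\mu)$ on $\mathcal X$ coincides with it.*

**Remark 1.** Some condition on $\delta$ is necessary. Take $\delta=0$, $K=1$, $L=M-1$, and $M$ equally likely types, where type $m$ adds $cx$ to the utility of alternative $m$ alone. By symmetry the ranking is uniform for every $x$ and $c$.

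The idea of the proof is to view a type as an arrangement of $M$ lines, namely its mean utilities as functions of a scalar characteristic. Its choice probabilities split into integrals attached to these lines. Because $y^\alpha$ branches at zero, a linear relation among such integrals can be moved from one line to another where they cross. Moving a relation repeatedly through all the lines of one type eliminates every other type.

### 3.2 Non-identifiability for Integer Shape

**Theorem 2.** *Suppose that $\alpha$ is a positive integer and $\delta$ is untied.*

*(a) If $L\ge3$, there are $\mu,\mu'$ with disjoint supports such that $(\delta,\mu)$ and $(\delta,\mu')$ are equivalent on $\mathbb R^K$.*

*(b) If $L=2$, the same holds with $\mathbb R^K$ replaced by any given bounded set.*

**Remark 2.** The number of types is not identified either, since $\mu$ and $(\mu+\mu')/2$ give equivalent models.

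A small case shows the mechanism. Take $\alpha=1$, $K=1$, $\delta=(2,1,0)$, and $z_1=(0,0)$, $z_2=(1,0)$, $z_3=(0,1)$. The type $W=(p,q)$ has $\theta=(2,\,1+xp,\,xq)$. Let $\mu$ and $\mu'$ be uniform on
$$\{(1,0),(0,2),(3,1),(2,3)\}\quad\text{and}\quad\{(0,1),(2,0),(1,3),(3,2)\}.$$
For $|x|\le1/3$, all eight types have $\theta_1\ge\theta_2\ge\theta_3$. In that region every ranking probability is a linear combination of
$$1,\quad e^{\theta_2-\theta_1},\quad e^{\theta_3-\theta_1},\quad e^{\theta_3-\theta_2},\quad e^{\theta_2+\theta_3-2\theta_1}.$$
So the data depend only on the separate distributions of $p$, $q$, $q-p$ and $p+q$. All four are the same under $\mu$ and $\mu'$.

This example contradicts Theorem 2 of [2]. The proof there applies a two-alternative lemma to each pair of alternatives. Each application returns its own permutation of the types, and these permutations need not agree.

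### 3.3 The Number of Identifiable Types

**Theorem 3.** *Suppose that $\alpha$ is a positive integer and $\delta$ is untied.*

*(a) Let $L=M-1\ge2$ and let $\mathcal X$ be bounded. There are $\mu,\mu'$ with disjoint supports and exactly $4\alpha$ types each such that $(\delta,\mu)$ and $(\delta,\mu')$ are equivalent on $\mathcal X$.*

*(b) Let $\mathcal X$ be a neighborhood of the origin. Suppose either that $\alpha=1$, or that $L=2$ and $\delta$ lies outside a null set depending only on $\alpha$ and $M$. If $(\delta,\mu)$ and $(\delta',\mu')$ are equivalent on $\mathcal X$ and have $S+S'<8\alpha$ types in total, then they coincide.*

Where both parts apply, the class of models with at most $S$ types is identifiable at $\delta$ exactly when $S\le4\alpha-1$.

## 4 Conclusions

With distinct intrinsic utilities and at least two alternative characteristics, the identifiability theorem of [2] holds for Gamma noise if and only if the shape is not an integer. At integer shapes it can be partly recovered by bounding the number of types. We have not determined the exact bound when $\alpha\ge2$ and $M\ge4$. We also leave open partially tied $\delta$, and integer shapes with $L=2$ and $\mathcal X=\mathbb R^K$.

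## Appendix: Proofs

### A.1 On Identifiability for Non-integer Shape

In this subsection $\alpha$ is not an integer and $x$ is a scalar. An **arrangement** is an affine map $\theta(x)=\delta+xw$ into $\mathbb R^M$ whose coordinates sum to zero and are pairwise distinct as functions of $x$. We call these functions its **lines**.

**Proposition 1.** *Let $\theta^s=\delta^s+xw^s$, $s=1,2,\dots$, be finitely many arrangements. Suppose that $w^1\ne0$ and that no $\theta^s$ with $s\ne1$ has the same set of lines as $\theta^1$. If $\sum_sc_sP_m(\theta^s(x))$ is constant on an interval for every $m$, then $c_1=0$.*

Among the lines of $\theta^1$ with the largest slope, let $m$ index the one with the largest intercept. We use only this $m$.

The functions $y^{1-\alpha}f(y)$ and $y^{-\alpha}F(y)$ are entire. Let $f_+,F_+$ be the continuations of $f,F$ to $0\le\arg y\le\pi$, and let $f_-,F_-$ be those to $-\pi\le\arg y\le0$. They agree on the positive axis. On the negative axis,
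$$f_-=\omega f_+,\qquad F_-=\omega F_+,\qquad \omega=e^{-2\pi\mathrm i\alpha}\ne1. \tag{1}$$
The incomplete Gamma function satisfies $\Gamma(\alpha,y)\sim y^{\alpha-1}e^{-y}$ as $|y|\to\infty$, uniformly for $|\arg y|\le\pi$ [7, §8.11]. Hence
$$|F_\pm(y)-1|\le C(1+|y|)^\alpha e^{-\operatorname{Re}y}. \tag{2}$$

A **state** is a triple $a=(s,B,i)$ with $\{i,m\}\subseteq B\subseteq[M]=\{1,\dots,M\}$. We allow $i=m$. Put
$$\ell_a(x)=\sum_{j\in B}\bigl(\theta^s_i(x)-\theta^s_j(x)\bigr),$$
and let $\lambda_a$ be the slope of $\ell_a$. For a sign $\sigma$ and complex $x$ with $\sigma\operatorname{Im}x\ge0$, define
$$T_a^\sigma(x)=\int_0^\infty\prod_{j\in B}g_j\bigl(t+\theta^s_i(x)-\theta^s_j(x)\bigr)\,dt .$$
Here $g_m=f$, $g_i=F$ if $i\ne m$, and $g_j=F-1$ for all other $j$. The $j$th factor uses the branch
$$\sigma_{ij}=\begin{cases}\sigma\cdot\operatorname{sign}(w^s_i-w^s_j),&w^s_i\ne w^s_j,\\ +,&w^s_i=w^s_j.\end{cases}$$

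**Lemma 1 (filtering).** *If $\sum_ar_aT_a^\sigma=0$ on a real interval, then for every $\lambda$ we have $\sum_{a:\lambda_a=\lambda}r_aT_a^\sigma=0$ on all of $\mathbb R$.*

*Proof.* By (2), for some $N$ the integrand of $T_a^\sigma$ has modulus at most
$$C\,|e^{-\lambda_ax}|\,(1+t+|x|)^N\,|t+y|^{\alpha-1}e^{-t},\qquad y=\theta_i^s(x)-\theta_m^s(x).$$
If $\alpha<1$, then $|t+y|^{\alpha-1}\le|t+\operatorname{Re}y|^{\alpha-1}$, so the singularity is uniformly integrable. Therefore
$$h_\lambda(x)=e^{\lambda x}\sum_{a:\lambda_a=\lambda}r_aT_a^\sigma(x)$$
is holomorphic in the open half-plane, and continuous and polynomially bounded on its closure.

By Schwarz reflection and the identity theorem, $\sum_\lambda e^{-\lambda x}h_\lambda(x)$ vanishes on the whole closed half-plane. For the smallest $\lambda$, it follows that $h_\lambda(x)$ decays exponentially as $x\to+\infty$ along $\mathbb R$.

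A nonzero bounded holomorphic function $h$ on a half-plane, continuous up to $\mathbb R$, satisfies $\int\log|h(x)|\,(1+x^2)^{-1}dx>-\infty$ [4, Ch. II]. Applying this to $h_\lambda(x)/(x+\sigma\mathrm i)^{N'}$ with $N'$ large gives $h_\lambda=0$. Now repeat with the next smallest $\lambda$. ∎

Call a real $x$ **regular** if no two lines of the same arrangement meet there. All but finitely many $x$ are regular.

**Lemma 2 (switching).** *For each regular $x$ and sign $\sigma$, there is a matrix $C$ such that $T_a^\sigma=\sum_{a'}C_{aa'}T_{a'}^{-\sigma}$ on a real neighborhood of $x$. For $a=(s,B,i)$ and $a'=(s',B',k)$ it has these properties.*

*(i) If $C_{aa'}\ne0$, then $s'=s$, $B'\subseteq B$ and $\theta^s_k(x)\ge\theta^s_i(x)$.*

*(ii) If $s'=s$, $B'=B$, $w_k^s\ne w_i^s$, and $k$ is the line of $B$ immediately above $i$ at $x$, then $C_{aa'}\ne0$.*

*Proof.* We omit the superscript $s$. For a state $(s,B,k)$, let $J_{s,B,k}$ be the integral of
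$$f_+(u-\theta_m)\prod_{j\in B\setminus\{m\}}F_+(u-\theta_j)$$
from $\theta_k$ to the next higher $\theta_j$ with $j\in B$, or to $\infty$ if there is none.

In $T_a^\sigma$, substitute $u=t+\theta_i$, multiply out the factors $F-1$, and split the range of integration. By (1),
$$T^\sigma_{s,B,i}=\sum_{\{i,m\}\subseteq B'\subseteq B}\ \sum_{k\in B':\,\theta_k\ge\theta_i}(-1)^{|B\setminus B'|}\,\omega^{\#\{j\in B':\ \theta_j>\theta_k,\ \sigma_{ij}=-\}}\,J_{s,B',k}.$$
Write this as $T^\sigma=A^\sigma J$. The matrix $A^\sigma$ is constant near $x$.

The three conditions in (i) define a partial order on states. Both $A^+$ and $A^-$ are triangular for this order, with nonzero diagonal. So $C=A^\sigma(A^{-\sigma})^{-1}$ is triangular for it too, which proves (i).

In case (ii), no state lies strictly between $a$ and $a'$. If $C_{aa'}=0$, then $A^\sigma=CA^{-\sigma}$ gives
$$A^\sigma_{aa}=C_{aa}A^{-\sigma}_{aa},\qquad A^\sigma_{aa'}=C_{aa}A^{-\sigma}_{aa'}.$$
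The ratio $A^\sigma_{aa}/A^\sigma_{aa'}$ would then be the same for both signs. But this ratio is $\omega$ when $\sigma_{ik}=-$ and $1$ when $\sigma_{ik}=+$, and $\sigma_{ik}$ changes with $\sigma$. ∎

**Lemma 3 (non-vanishing).** *Let $\rho:(0,\infty)\to\mathbb C$ be integrable, with $\rho(t)\sim\kappa t^\tau$ as $t\downarrow0$, where $\kappa\ne0$ and $\tau>-1$. For $j$ in a finite set, let $b_j>0$ and $d_j\ge0$, with at least one $d_j=0$. Then*
$$I(y)=\int_0^\infty\rho(t)\prod_j\bigl(1-F(t+d_j+b_jy)\bigr)\,dt$$
*is not identically zero on $y>0$.*

*Proof.* Fix an integer $N>\alpha+\tau+2$ and differentiate $N$ times in $y$. For any fixed $t_0>0$, the range $t\ge t_0$ contributes $O(1)$ as $y\downarrow0$.

For small $t$ and $y$, expand the derivative of the product by Leibniz's rule. The terms that put all $N$ derivatives on a single factor with $d_j=0$ are $O((t+y)^{\alpha-N})$. All other terms are $O((t+y)^{\alpha-N+\min(\alpha,1)})$. Also $F^{(N)}(y)\sim y^{\alpha-N}/\Gamma(\alpha+1-N)$ as $y\downarrow0$.

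Substitute $t=yv$. By dominated convergence,
$$y^{N-\alpha-\tau-1}I^{(N)}(y)\longrightarrow\frac{-\kappa}{\Gamma(\alpha+1-N)}\prod_j\bigl(1-F(d_j)\bigr)\sum_{j:\,d_j=0}b_j^N\int_0^\infty v^\tau(v+b_j)^{\alpha-N}dv .$$
The limit is nonzero because $\alpha$ is not an integer. ∎

*Proof of Proposition 1.* Suppose $c_1\ne0$.

**Step 1: the initial relation.** Shrink the interval so that all its points are regular, and let $i_s$ index the highest line of $\theta^s$ on it. Writing $F=(F-1)+1$ gives
$$P_m(\theta^s)=\int_{\theta^s_{i_s}}^\infty f(u-\theta^s_m)\prod_{j\ne m}F(u-\theta^s_j)\,du=\sum_{B\supseteq\{i_s,m\}}T^+_{s,B,i_s}.$$
Also $T^+_{1,\{m\},m}=1$. So the hypothesis gives a relation $\sum_ar_aT_a^+=0$. Among the states $(1,[M],i)$, only $i=i_1$ has a nonzero coefficient, and that coefficient is $c_1$.

**Step 2: a walk on the lines of $\theta^1$.** At each point of the plane where lines of $\theta^1$ cross, sort the lines through that point by slope and join consecutive ones by an edge. The lines are not all parallel, so this graph on $[M]$ is connected. For an edge $\{i,k\}$, the line $k$ is immediately above $i$ just to one side of the crossing, and $i$ is immediately above $k$ just to the other.

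Let $\Delta$ be the finite set of all differences $\ell_a(0)-\ell_{a'}(0)$. Let $\varepsilon>0$ be smaller than every gap between distinct elements of $\Delta$. Choose a walk
$$j_0=i_1,\ j_1,\ \dots,\ j_R=m$$
that contains $M|\Delta|$ disjoint stretches, each of which visits all $M$ vertices. For $1\le n\le R$, choose a regular $x_n$ at which line $j_n$ is immediately above line $j_{n-1}$ and
$$0<M\bigl(\theta^1_{j_n}(x_n)-\theta^1_{j_{n-1}}(x_n)\bigr)<\varepsilon. \tag{3}$$

Filter the initial relation to the slope $Mw^1_{j_0}$ by Lemma 1. Then, for $n=1,\dots,R$, switch at $x_n$ by Lemma 2 and filter to the slope $Mw^1_{j_n}$. Each filtering gives a relation on all of $\mathbb R$, so the next switch is valid.

We end with a relation $\sum_ar'_aT_a^\sigma=0$ on $\mathbb R$. If $C^{(n)}$ is the $n$th switching matrix, then
$$r'_a=\sum r_{a_0}\prod_{n=1}^RC^{(n)}_{a_{n-1}a_n}, \tag{4}$$
where the sum is over paths $a_0,\dots,a_R=a$ with $\lambda_{a_n}=Mw^1_{j_n}$ for all $n$.

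**Step 3: only $\theta^1$ survives.** Consider a path with a nonzero term in (4). By Lemma 2(i), its index $s$ is fixed and its sets $B_n$ are nonincreasing. The function
$$h_n=\ell_{a_n}-M\theta^1_{j_n}$$
has slope zero. It is a constant in $\Delta$, because $M\theta^1_j=\ell_{1,[M],j}$.

If $B_n=B_{n-1}$, then Lemma 2(i) gives $\ell_{a_n}(x_n)\ge\ell_{a_{n-1}}(x_n)$. By (3), $h_n>h_{n-1}-\varepsilon$, and hence $h_n\ge h_{n-1}$. So the pair $(-|B_n|,h_n)$ is lexicographically nondecreasing. It changes fewer than $M|\Delta|$ times, and is therefore constant on one of the stretches.

On that stretch write $B_n=B$ and $h_n=h$. The functions $\ell_{s,B,i}$ with $i\in B$ include the $M$ distinct functions $M\theta^1_j+h$. Thus $B=[M]$, and the lines of $\theta^s$ are those of $\theta^1$ raised by $h/M$. Both sets of lines sum to zero, so $h=0$. By hypothesis, $s=1$.

Now suppose the path ends at a state $(1,[M],i)$. Then $B_n=[M]$ throughout, so Step 1 gives $h_0=0$, and $h_n$ is nondecreasing. At the end $w^1_i=w^1_m$, and $h_R=M(\delta^1_i-\delta^1_m)\le0$ by the choice of $m$. Hence every $h_n$ is zero, and the path is $a_n=(1,[M],j_n)$. Its term in (4) is nonzero by Lemma 2(ii). We conclude that
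$$r'_{1,[M],m}\ne0,\qquad r'_{1,[M],i}=0\quad(i\ne m). \tag{5}$$

**Step 4: the surviving relation is impossible.** Omit the superscript $1$. Put $b_j=w_m-w_j\ge0$ and $E=\{j:b_j>0\}$, which is nonempty. A surviving state $(1,B,i)$ has slope $Mw_m=\sum_jb_j$. On the other hand,
$$\lambda_{1,B,i}=\sum_{j\in B}(w_i-w_j)\le\sum_{j\in B}b_j\le\sum_jb_j .$$
So $w_i=w_m$ and $B\supseteq E$. Substituting $u=t+\delta_i$ in each term, the relation becomes
$$\int_{\mathbb R}\rho(u)\prod_{j\in E}\bigl(F_\sigma(u-\delta_j+b_jx)-1\bigr)\,du=0\qquad(x\in\mathbb R), \tag{6}$$
where
$$\rho(u)=\sum_{B,i}r'_{1,B,i}\,\mathbf 1\{u>\delta_i\}\prod_{j\in B\setminus E}g_j(u-\delta_j),$$
and each term uses the functions $g_j$ of its own state. The function $\rho$ is integrable. The intercepts $\delta_j$ with $j\notin E$ are distinct, since they belong to distinct parallel lines.

We claim that $\rho\not\equiv0$. For $u>\delta_m$, the quotient $\rho(u)/f(u-\delta_m)$ is a multilinear polynomial in the functions $F(u-\delta_j)$, $j\notin E\cup\{m\}$. By (5), the product of all these functions has a nonzero coefficient. Analytic continuation around $\delta_j$ multiplies $F(u-\delta_j)$ by $\omega^{-1}$ and fixes the others. If the polynomial vanished, then continuing and subtracting for each $j$ in turn would show that the full product vanishes. This proves the claim.

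The points $\delta_j$, $j\notin E$, cut $\mathbb R$ into intervals on which $\rho$ is analytic. Let $u_0$ be the left endpoint of the first interval on which $\rho\not\equiv0$. For small $t>0$,
$$\rho(u_0+t)=\phi_1(t)+t^{\alpha-1}\phi_2(t),$$
with $\phi_1,\phi_2$ analytic at $0$. Hence $\rho(u_0+t)\sim\kappa t^\tau$ for some $\kappa\ne0$ and $\tau>-1$.

Let $x_0$ be the least number such that $d_j=u_0-\delta_j+b_jx_0\ge0$ for all $j\in E$. Taking $x=x_0+y$ in (6) contradicts Lemma 3. ∎

*Proof of Theorem 1.* Let $(\delta',\mu')$ be equivalent to $(\delta,\mu)$. Choose $v\in\mathcal X$ such that $W\mapsto vW$ is injective on the union of the two supports. This excludes only finitely many proper subspaces. By the rank condition, distinct types then have slope vectors $w=vWZ$ that are distinct modulo constant vectors. We use the agents $xv$ with $x$ near $1$.

We first identify $\delta$. Fix $i\ne j$, and put $d=\delta_i-\delta_j\ne0$ and $d'=\delta'_i-\delta'_j$. Comparing the probabilities that $i$ is preferred to $j$ gives
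$$\sum_s\gamma_sH(d+xb_s)-\sum_s\gamma'_sH(d'+xb'_s)=0, \tag{7}$$
where $b_s$ and $b'_s$ are the values of $w_i-w_j$ in the two models.

For every nonconstant affine function $y$, the total coefficients of $H(y)$ and $H(-y)$ in (7) are equal. To see this, merge such pairs using $H(-y)=1-H(y)$, move the constant terms to the right, and apply Proposition 1 with $M=2$.

Suppose $d\ne d'$. If some $b_s\ne0$, then $y=d+xb_s$ occurs only in the first sum, while $-y$ can occur only in the second. Their coefficients are positive and nonpositive respectively, which is impossible. So the first sum equals $H(d)$, and the second gives equal weight to $y$ and $-y$ for each nonconstant $y$. If $d'\ne0$, this forces every $b'_s=0$. If $d'=0$, it makes the second sum equal to $1/2$. In both cases $H(d)=H(d')$, a contradiction. Hence $\delta-\delta'$ is constant.

Now center $\delta=\delta'$ and all slope vectors so that their entries sum to zero. Since $\delta$ is untied, the intercept of a line determines its index. Different types therefore give arrangements with different sets of lines. By Proposition 1, $\mu-\mu'$ has no mass at any type with nonzero slope vector. At most one type remains, and the total mass is zero, so $\mu=\mu'$. ∎

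### A.2 On Non-identifiability for Integer Shape

From now on $\alpha$ is a positive integer. A **chamber** is a set of the form $\{\theta_{k_1}\ge\dots\ge\theta_{k_M}\}$, where $(k_1,\dots,k_M)$ is a permutation of $[M]$.

**Lemma 4.** *On each chamber, $p_\pi(\theta)$ is a finite sum of terms $Q(\theta)e^{\ell(\theta)}$, with $Q$ a polynomial and $\ell$ a real linear form.*

*Proof.* The probability $p_\pi$ is the integral of $\prod_jf(u_j-\theta_j)$ over those $u$ that are ordered by $\pi$ and satisfy $u_j>\theta_j$ for all $j$. The integrand is a polynomial in $(u,\theta)$ times the exponential of a linear form.

Split the domain according to the position of each $u_j$ among $\theta_1,\dots,\theta_M$. Each piece is an iterated integral whose limits are coordinates of $u$, coordinates of $\theta$, or $+\infty$. Integrate from the largest variable downward. Each step preserves the class of finite sums of the stated form. Whenever a limit is $+\infty$, the integration variable has a negative coefficient in the exponent, so that limit contributes zero. ∎

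*Proof of Theorem 2.* We use types whose first row is $\beta\in\mathbb R^L$ and whose other rows vanish. Then $\theta=\delta+y\beta Z$, where $y$ is the first coordinate of $x$. Let $\Lambda$ be the finite set of forms $\ell$ in Lemma 4, over all chambers and rankings, and let $D$ bound the degrees of the polynomials.

(a) For $i\ne j$,
$$\theta_i-\theta_j=(\delta_i-\delta_j)\bigl(1+y\eta_{ij}(\beta)\bigr),\qquad\eta_{ij}(\beta)=\frac{\beta(z_i-z_j)}{\delta_i-\delta_j}.$$
Let $\mathcal E$ be the set of distinct linear forms among the $\eta_{ij}$. Choose $\beta_0$ at which they take distinct values, and a ball $U$ around $\beta_0$ whose images $\eta(U)$, $\eta\in\mathcal E$, are pairwise disjoint.

Fix any $y\in\mathbb R$. There is at most one $\eta\in\mathcal E$ for which $1+y\eta$ has a zero in $U$. If there is none, pick any $\eta$. On $U$, the order of the coordinates of $\theta$ is then determined by $\eta(\beta)$. By Lemma 4, the function $\beta\mapsto p_\pi(\delta+y\beta Z)$ agrees on $U$ with a finite sum of terms
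$$\chi(\eta(\beta))\,e^{y\ell(\beta Z)}\,Q(\beta), \tag{8}$$
where $\chi$ is an indicator function, $\ell\in\Lambda$ and $\deg Q\le D$.

Since $L\ge3$, for each $(\eta,\ell)\in\mathcal E\times\Lambda$ there is a vector $v_{\eta,\ell}\ne0$ with $\eta(v_{\eta,\ell})=\ell(v_{\eta,\ell}Z)=0$. Along lines in this direction, (8) is a polynomial of degree at most $D$. Define the signed measure
$$\nu=[\beta_0]*\prod_{\eta,\ell}\bigl([v_{\eta,\ell}]-[0]\bigr)^{D+1},$$
where products and powers are convolutions. Take the vectors short enough that $\nu$ is supported in $U$.

The measure $\nu$ does not depend on $y$. It annihilates every term (8), because one of its factors takes a difference of order $D+1$ in the corresponding direction. It has total mass zero. It is nonzero, because its Laplace transform is a product of nonzero entire functions. Its normalized positive and negative parts give $\mu$ and $\mu'$.

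(b) Take $\beta_0=0$, and take $U$ so small that $\theta$ stays in the chamber of $\delta$ for all $\beta\in U$ and all $x$ in the bounded set. The factor $\chi$ is then absent from (8). It suffices to choose $v_\ell\ne0$ with $\ell(v_\ell Z)=0$, which is possible for $L=2$. The rest is unchanged. ∎

### A.3 On the Number of Types

Relabel the alternatives so that $\delta_1>\dots>\delta_M$.

*Proof of Theorem 3(a).* Hold $\theta_j=\delta_j$ for $j\le M-2$. Put $c=\delta_{M-2}$, $s=\theta_{M-1}$ and $t=\theta_M$. We claim that for $s,t\le c$,
$$p_\pi=G_1(s)+G_2(t)+G_3(s-t)+e^{s+t}Q(s,t),\qquad\deg Q\le2\alpha-2, \tag{9}$$
for some functions $G_1,G_2,G_3$ and some polynomial $Q$.

The first $M-2$ utilities exceed $c$ almost surely. For $u>c$, the density $f(u-s)$ is $e^s$ times a polynomial in $s$ of degree at most $\alpha-1$. The probability $\Pr(u_{M-1}\le c)$ is one minus a function of that form, and the same statements hold for $u_M$ and $t$. So any ranking event, intersected with $\{\max(u_{M-1},u_M)>c\}$, has a probability of the form (9) with $G_3=0$.

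The remaining part of $p_\pi$ is a constant times the probability that $u_{M-1}$ and $u_M$ are in a prescribed order and both are at most $c$. That probability is $H(\pm(s-t))$ minus a probability of the kind just treated. This proves (9).

Now consider
$$\sum_{p,q}c_{pq}X^pY^q=(1-X)(1-Y)(1-XY)(X-Y)^{2\alpha-1}. \tag{10}$$
Since $L=M-1$, for each $(p,q)$ there is a type with
$$\theta=\delta+\varepsilon y\,(0,\dots,0,p,q)$$
modulo constant vectors, where $y$ is the first coordinate of $x$. For small $\varepsilon>0$, formula (9) applies for all $x\in\mathcal X$ and all $(p,q)$ occurring in (10).

Read $X$ and $Y$ as unit shifts of $p$ and $q$. The four factors of (10) annihilate $G_2$, $G_1$, $G_3$ and $e^{s+t}Q$, respectively. So the normalized positive and negative parts of $(c_{pq})$ give equivalent models.

It remains to count the types. The polynomial (10) equals
$$\bigl(1-(X+Y)+XY(X+Y)-X^2Y^2\bigr)(X-Y)^{2\alpha-1},$$
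which has four homogeneous parts of different degrees. The factor $(X-Y)^{2\alpha-1}$ has $2\alpha$ terms. The coefficients of $(X+Y)(X-Y)^{2\alpha-1}$ are
$$\pm\left[\binom{2\alpha-1}{k}-\binom{2\alpha-1}{k-1}\right],\qquad0\le k\le2\alpha,$$
and they vanish only at $k=\alpha$. So each part has $2\alpha$ terms, giving $8\alpha$ in all. Exchanging $X$ and $Y$ negates (10), so exactly $4\alpha$ coefficients have each sign. ∎

*Proof of Theorem 3(b).* The pairwise probabilities at $x=0$ show that $\delta-\delta'$ is constant, so assume $\delta'=\delta$. Choose $v$ as in the proof of Theorem 1, and use the agents $xv$ with $x$ a small scalar. All mean utilities then keep the order of $\delta$.

Let $\nu$ be the image of $\mu-\mu'$ under $W\mapsto w=vWZ$, modulo constant vectors. It has fewer than $8\alpha$ atoms, and we must show $\nu=0$. For $A\subseteq[M]$, let $\nu_A$ be the image of $\nu$ under the map that records the differences $w_i-w_j$ for $i,j\in A$.

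Write $1-F(y)=e^{-y}R(y)$, where $R(y)=\sum_{n<\alpha}y^n/n!$. For $i<j$ and $i<k$ with $j\ne k$, put $d_1=\theta_i-\theta_j$ and $d_2=\theta_i-\theta_k$. Conditioning on $\epsilon_i$ gives
$$\Pr(u_j>u_i)=e^{-d_1}Q_1(d_1),\qquad\Pr(u_j>u_i,\ u_k>u_i)=e^{-d_1-d_2}Q_2(d_1,d_2),$$
where
$$Q_1(d_1)=\int_0^\infty f(t)e^{-t}R(t+d_1)\,dt,\qquad Q_2(d_1,d_2)=\int_0^\infty f(t)e^{-2t}R(t+d_1)R(t+d_2)\,dt .$$
We will use that distinct exponentials $e^{-\lambda x}$ are linearly independent over the polynomials.

**Pairs.** Group the types by $b=w_i-w_j$. The coefficient of $e^{-bx}$ is a nonzero constant times $\nu_{\{i,j\}}(\{b\})\,Q_1(\delta_i-\delta_j+xb)$. Since $Q_1(\delta_i-\delta_j)>0$, we get $\nu_{\{i,j\}}=0$.

**Triples.** Assume that for all $i<j<k$,
$$(\partial_1-\partial_2)^NQ_2(\delta_i-\delta_j,\ \delta_i-\delta_k)\ne0\qquad(0\le N\le2\alpha-2). \tag{11}$$
The top homogeneous part of $Q_2$ is a positive multiple of $(d_1d_2)^{\alpha-1}$. So $(\partial_1-\partial_2)^{2\alpha-2}Q_2$ is a nonzero constant, and none of the polynomials in (11) vanishes identically. Thus (11) excludes only a null set of $\delta$. For $\alpha=1$ we have $Q_2=1/3$, and it excludes nothing.

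Suppose $\nu_{\{i,j,k\}}\ne0$. Write its atoms as
$$(w_i-w_j,\ w_i-w_k)=(\lambda_n/2+\tau_n,\ \lambda_n/2-\tau_n),$$
with masses $c_n\ne0$. For each $\lambda$, we have the polynomial identity
$$\sum_{n:\lambda_n=\lambda}c_n\,Q_2\bigl(\delta_i-\delta_j+x(\lambda/2+\tau_n),\ \delta_i-\delta_k+x(\lambda/2-\tau_n)\bigr)=0 .$$
By (11), for $N\le2\alpha-2$ the coefficient of $x^N$ in $Q_2(\cdots)$ is a polynomial in $\tau_n$ of degree exactly $N$. Therefore
$$\sum_{n:\lambda_n=\lambda}c_n\tau_n^N=0\qquad(0\le N\le2\alpha-2).$$
By the Vandermonde determinant, each value of $\lambda$ that occurs carries at least $2\alpha$ atoms.

Next consider
$$\Psi(y,r)=\sum_nc_ne^{y\lambda_n+2r\tau_n}.$$
This function is not identically zero, so we can fix $r\ne0$ with $\Psi(\cdot,r)\not\equiv0$. At $y=r$, $y=-r$ and $y=0$, the exponent depends only on $w_i-w_j$, on $w_i-w_k$ and on $w_j-w_k$, respectively. The pair marginals vanish, so these are three distinct zeros of $\Psi(\cdot,r)$.

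By Rolle's theorem, a nonzero real exponential sum with three real zeros has at least four distinct exponents. So at least four values of $\lambda$ occur, and $\nu_{\{i,j,k\}}$ has at least $8\alpha$ atoms. This is impossible. Hence every triple marginal vanishes.

**Conclusion.** If $L=2$, some three of the $z_m$ are affinely independent. Their slope differences determine $vW$, so $\nu=0$.

If $\alpha=1$ and $\nu\ne0$, take a minimal $A$ with $\nu_A\ne0$. Then $|A|\ge4$. Fix $i\in A$ and use the coordinates $w_i-w_j$ for $j\in A\setminus\{i\}$. By minimality, $\nu_A$ has zero mass on every line parallel to a coordinate axis.

A nonzero finitely supported signed measure on $\mathbb R^n$ with this property has at least $2^n$ atoms. Indeed, at least two of its slices in the last coordinate are nonzero, and each has the same property in $\mathbb R^{n-1}$. Here $n\ge3$, so $\nu$ has at least $8$ atoms, a contradiction. ∎
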